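# Sharp Limits on Sizing a Sequential Trial from a Pilot, for Stratified Backward Outcome Weighted Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sizing a trial to learn a dynamic treatment regime requires a forecast of how good the regime learned from $N$ patients will be. We determine how large a pilot study this forecast needs when no model is assumed for the covariates or the bounded outcome. We consider a fixed number of stages, two equally randomized treatments, and backward outcome weighted learning (BOWL) with a separate decision in each stratum of the history.

With two or more stages and every patient reused at every stage, small accuracy $\varepsilon$ requires, in the worst case, a pilot of order $N/\varepsilon^2$. If each stage is fitted on its own patients, a pilot of order $N/\log N$ is necessary and sufficient for each small fixed accuracy. A bootstrap with signed weights attains this order and recovers the distribution of the learned regime's value in Wasserstein distance. No learner with regret $O(\sqrt{S/N})$ on $S$ strata can be forecast from a pilot of smaller order.

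## 1 Introduction

Chronic conditions are managed through a series of decisions, each informed by the response to earlier ones. A dynamic treatment regime (DTR) specifies these decisions, and its value is the mean outcome when it is followed. A sequential multiple assignment randomized trial (SMART; Murphy, 2005) provides data from which a good regime can be learned. Before such a trial is funded, investigators must say how many patients it needs.

Zhao, Zeng, Laber and Kosorok (2015) introduced BOWL, which learns a regime by a sequence of weighted classifications and needs no outcome model. They left open the distribution of the learned regime's value and the calculation of sample sizes. Worst-case regret bounds do not settle these questions. Two populations with the same strata can need very different trials, depending on how often the strata occur and how large the effects are. A useful calculation must learn from pilot data.

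Several sizing methods are available. Murphy (2005) and Petrakos et al. (2026) size a SMART to compare prespecified regimes. Laber et al. (2016) and Rose et al. (2019) size trials to learn a regime, using regression models. Without models, Luo and Barber (2024) show that evaluating an algorithm as a black box generally needs many times its training sample size. Their result does not cover forecasts that exploit the structure of a known algorithm.

In other problems, structure allows one to see beyond the sample. The number of species in a future sample of size $N$ can be predicted from $n$ observations up to $N$ of order $n\log n$ (Good and Toulmin, 1956; Orlitsky, Suresh and Wu, 2016). Similar gains hold for other functionals that are sums over cells (Valiant and Valiant, 2011; Jiao, Han and Weissman, 2018; Hao and Orlitsky, 2020). Under assumptions on the covariates, the performance of the best linear rule can be estimated before the rule can be learned (Kong and Valiant, 2018; Kong, Valiant and Brunskill, 2020).

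With one stage, the expected value of a stratified rule is a sum over cells. With several stages it is not. An early decision depends nonlinearly on the random decisions learned in many later strata, most of which the pilot may never have seen. For a fixed number of stages and equal randomization, our contributions are as follows.

1. From two stages on, stratified BOWL cannot be forecast, in the worst case, at a better rate than by running independent copies of the whole trial.
2. Fitting each stage on separate patients removes this obstruction. The distribution of the value can then be forecast, uniformly over populations, whenever $n\le N=o(n\log n)$.
3. This range is sharp. No learner with regret $O(\sqrt{S/N})$ on $S$ strata admits a range of larger order than $n\log n$.
4. The optimal value of a multistage problem with $S$ strata can be estimated to any fixed accuracy from $O(S/\log S)$ patients.

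Section 2 formulates the problem and the forecasting method. Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Appendix.

## 2 General Methodology

### 2.1 Dynamic treatment regimes

A patient's record is $Z=(X_1,A_1,\ldots,X_T,A_T,Y)$, with treatments $A_j\in\{-1,1\}$ and terminal outcome $Y\in[0,1]$. The variable $X_j\in[0,1]$ is a stratum label. It can be any prespecified discretization of the stage $j$ covariates, however fine. Let $H_j=(X_1,A_1,\ldots,X_j)$, and let $H_0$ be the empty history.

Let $\mathcal P$ contain all laws with $P(A_j=1\mid H_j)=1/2$ for each $j$. Labels may have a continuous component, which represents strata too rare to recur. Let $\mathcal P(S)$ contain those laws under which $H_T$ takes at most $S$ values. For a stage $j$ history $h$, write $p(h)=P(H_j=h)$. When $p(h)>0$, write $P_h$ for the law of $Z$ given $H_j=h$.

For a regime $d=(d_1,\ldots,d_T)$ and $0\le j\le T$, define
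$$G_j^d(Z)=2^{T-j}\,Y\prod_{k>j}I\{A_k=d_k(H_k)\}.$$
The value of $d$ is $V(d)=EG_0^d(Z)\in[0,1]$, and $V^*=\sup_dV(d)$.

Given sets of patients $\mathcal D_1,\ldots,\mathcal D_T$, compute for $j=T,\ldots,1$
$$\hat d_j(h)=\operatorname{sign}\sum_{i\in\mathcal D_j:\,H_{ij}=h}A_{ij}\,G_j^{\hat d}(Z_i),\qquad \operatorname{sign}(0)=1. \tag{2.1}$$
This is the sign of the penalized hinge loss minimizer with kernel $I(h=h')$, no intercept and any positive penalty. We study two versions.

- In **BOWL**, every $\mathcal D_j$ contains all $N$ patients, as in Zhao et al. (2015).
- In **split BOWL**, the $\mathcal D_j$ are disjoint and have size $b=\lfloor N/T\rfloor$.

Splitting is a familiar remedy for selection bias (van Hasselt, 2010; Athey and Imbens, 2016). Our concern is its effect on forecasting.

### 2.2 Sample size calculation as a forecasting problem

For a learner that produces $\hat d$ from $N$ patients, put
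$$v_N(P)=E\,V(\hat d),\qquad F_N(y)=\Pr\{V(\hat d)\le y\}.$$
A pilot consists of $n$ independent records from $P$. The minimax forecast error is
$$\mathcal E(n,N)=\inf_{\hat v}\sup_{P\in\mathcal P}E|\hat v-v_N(P)|,$$
where $\hat v$ ranges over all possibly randomized functions of the pilot. Let $n^*(N,\varepsilon)$ be the least $n$ with $\mathcal E(n,N)\le\varepsilon$.

### 2.3 An abridged trial

We first replace split BOWL by a procedure that reads few records, in the spirit of sparse sampling (Kearns, Mansour and Ng, 2002).

Fix an integer $R$. For $0\le j\le T$ and $1\le r\le R$, take independent groups of patients with Poisson$(b/R)$ sizes. The *entry* $(j,r,h)$ is the first record in group $(j,r)$ with $H_j=h$, or $\varnothing$ if there is none. Distinct entries are independent, with laws
$$e^{-bp(h)/R}\,\delta_\varnothing+(1-e^{-bp(h)/R})\,P_h. \tag{2.2}$$
Define $\tilde d_j(h)$ by (2.1), summing over the nonempty entries $(j,1,h),\ldots,(j,R,h)$. Let $\tilde V$ be the average of $G_0^{\tilde d}$ over the $R$ entries at stage 0, counting empty entries as zero and capping the average at one.

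To compute $\tilde V$, read the stage 0 entries. Then, for $j=1,\ldots,T$, read the $R$ entries at each distinct stage $j$ history of a record read at an earlier stage. Finally apply (2.1) backward at these histories. At most
$$m=(R+1)^{T+1}$$
entries are read, whatever the value of $N$.

### 2.4 The signed bootstrap

The pilot may contain no patient from a stratum that the trial will visit. We compensate by giving large weight to the occasions on which it does contain one, and we cancel the excess with negative weights.

Suppose $N\ge n\ge T$, and put $\tau=2(T+1)b/n$, so that $1<\tau\le4N/n$. Put $L=\lceil\tau\log(mR)\rceil$, and choose the largest $R\ge1$ satisfying
$$(L+2)\,m\le(\log n)/12. \tag{2.3}$$
We use the smoothed Good–Toulmin coefficients of Efron and Thisted (1976):
$$\psi(k)=(1-\tau)^k\Pr(B\ge k),\qquad B\sim\mathrm{Binomial}(L,1/\tau).$$

**Step 1.** Divide the pilot into folds $(j,r)$, $0\le j\le T$, $1\le r\le R$, with independent Poisson sizes of mean $n'=n/\{2(T+1)R\}$. Return $\hat F=0$ if the sizes sum to more than $n$, or if no $R$ satisfies (2.3).

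**Step 2.** Start with weight $\omega=1$ and compute $\tilde V$ as in Section 2.3. When entry $(j,r,h)$ is requested, let $M$ count the patients in fold $(j,r)$ with $H_j=h$, and put $w=|\psi(M)|+|1-\psi(M)|$.

- With probability $|\psi(M)|/w$, return $\varnothing$ and multiply $\omega$ by $w\operatorname{sign}\psi(M)$.
- Otherwise return a uniformly chosen one of the $M$ records and multiply $\omega$ by $w\operatorname{sign}\{1-\psi(M)\}$.

Since $\psi(0)=1$, the second case never occurs when $M=0$.

**Step 3.** Run Step 2 independently $n$ times on the same folds. Let $\hat F(y)$ be the average of $\omega I(\tilde V\le y)$, clipped to $[0,1]$. Put $\hat v_N=1-\int_0^1\hat F(y)\,dy$.

## 3 Theoretical Results

Positive constants $c,C,n_0,N_0$ depend only on $T$ unless indicated. They may change between occurrences.

### 3.1 Reusing patients prevents forecasting

**Theorem 3.1 (BOWL).** *Let $T\ge2$ and $N\ge N_0$. For every $n\ge1$,*
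$$c\min\{1,\sqrt{N/n}\}\le\mathcal E(n,N)\le C\min\{1,\sqrt{N/n}\}.$$
*Moreover, for $1\le S\le N$, every forecast has error at least $c\sqrt{S/\max(n,N)}$ at some law in $\mathcal P(2^TS)$ with a binary outcome.*

Overfitting at stage 2 inflates the apparent value of one initial treatment. Two initial treatments can then appear tied although their true values differ. A change of order $N^{-1/2}$ in the population moves the decision from one to the other.

The theorem includes $N=n/2$. Thus repeated half-sample validation is not uniformly consistent for the expected value of stratified BOWL, and no other method is.

### 3.2 Splitting permits forecasts beyond the pilot

**Proposition 3.2 (split BOWL).** *For $N\ge T$ and $P\in\mathcal P(S)$, we have $V^*-v_N(P)\le C\sqrt{S/N}$.*

**Theorem 3.3 (split BOWL).** *Let $T\ge1$ and $N\ge n\ge n_0$. For every $P\in\mathcal P$, with probability at least $1-Cn^{-1/12}$,*
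$$|\hat v_N-v_N(P)|\le\int_0^1|\hat F(y)-F_N(y)|\,dy\le C\left(\frac{N}{n\log n}\right)^{1/(5T+10)}.$$
*The last expression also bounds $\mathcal E(n,N)$.*

No bound on the number of strata and no margin condition is needed. Treatments may be exactly tied at any stage.

### 3.3 The range cannot be extended

**Theorem 3.4.** *Let $n\ge n_0$.*

*(a) Let $T\ge1$, and consider any learner with $V^*-v_N(P)\le\kappa\sqrt{S/N}$ for all $S$ and all $P\in\mathcal P(S)$. There is $C_\kappa$, depending on $\kappa$ and $T$, such that $\mathcal E(n,N)\ge1/48$ whenever $N\ge C_\kappa n\log n$.*

*(b) For split BOWL with $T\ge2$ and $N\ge Cn\log\log n$,*
$$\mathcal E(n,N)\ge c\min\left\{1,\frac{N}{n\log n}\right\}.$$

Part (b) separates our problem from species prediction, where the error decreases exponentially in $n\log n/N$ (Orlitsky et al., 2016). With two decisions it decreases only polynomially.

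**Corollary 3.5.** *Fix $T$ and a sufficiently small $\varepsilon>0$.*

*(i) For large $N$, BOWL with $T\ge2$ has $n^*(N,\varepsilon)\asymp N/\varepsilon^2$. Split BOWL has*
$$cN/\log N\le n^*(N,\varepsilon)\le C_\varepsilon N/\log N.$$

*(ii) For split BOWL with $T\ge2$ and $N\ge n\to\infty$, we have $\mathcal E(n,N)\to0$ if and only if $N=o(n\log n)$.*

*(iii) Given a target $v$, consider the trial sizes $n,2n,\ldots,\lfloor c_\varepsilon\log n\rfloor n$ for split BOWL, and select the first with $\hat v_N\ge v+\varepsilon$. With probability tending to one uniformly over $\mathcal P$, any selected size has $v_N(P)\ge v$. On the same event, if a candidate has $v_N(P)\ge v+2\varepsilon$, then a size no larger than it is selected.*

*(iv) For large $S$, the optimal value $V^*$ can be estimated with mean absolute error at most $\varepsilon$, uniformly over $\mathcal P(S)$, from $C_\varepsilon S/\log S$ patients.*

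**Remarks.** For $T=1$, part (iv) amounts to estimating an $L_1$ distance, for which $S/\log S$ is the known optimal order (Valiant and Valiant, 2011). Part (iv) shows that any fixed number of further stages leaves this order unchanged.

## 4 Discussion

For stratified rules, whether a SMART can be sized without a model depends on how it will be analyzed. If patients are reused across stages, an accurate forecast can require a pilot larger than the trial. If they are not, a vanishing fraction of the trial suffices.

The results have several limits.

- They do not cover linear or Gaussian kernels. The proof of Theorem 3.3 uses the fact that an uncertain decision in a large stratum has little effect on the value. This can fail when one coefficient governs many strata.
- The lower bounds are worst-case statements. Particular populations can be much easier.
- The tuning rule (2.3) is chosen for the proof and requires extremely large $n$. We make no claim about its performance at customary pilot sizes.
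- The threshold $n\log n$ is sharp, but the exponents in Theorems 3.3 and 3.4(b) do not match.

The exact exponent, and the behavior when $T$ grows with $n$, remain open.

## Appendix A. Proofs

Two of the constructions below multiply a two-stage outcome $Y'$ by $I(A_3=\cdots=A_T=1)$ and take $X_3,\ldots,X_T$ constant. We call this *padding*. Every score in (2.1) after stage 2 is then nonnegative, so the learned rules at those stages equal $1$.

### Proof of Theorem 3.1

For the upper bound, divide the pilot into groups of $N+1$. In each group, train on $N$ patients and evaluate $G_0^{\hat d}$ on the last. These estimates are independent, unbiased and bounded by $2^T$. Averaging gives the bound for $n>N$, and the bound is trivial for $n\le N$.

For the lower bound, define a padded law $P_r$ with constant $X_1$.

- After $A_1=1$, the label $X_2$ is uniform on $S$ values, and $Y'$ is an independent Bernoulli$(1/4)$ variable.
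- After $A_1=-1$, the label $X_2$ is constant, and $Y'$ is $I(A_2=1)$ times an independent Bernoulli$(r)$ variable.

After $A_1=-1$ the learned second treatment is always $1$. Hence
$$v_N(P_r)=\tfrac14+(r-\tfrac14)\Pr(\hat d_1=-1).$$

Let $n_{x,a}$ count the patients with $A_1=1$, $X_2=x$, $A_2=a$ and $Y=1$. Put $W_+=\sum_x\max_an_{x,a}$, and let $W_-$ count the patients with $A_1=-1$ and $Y=1$. Then $\hat d_1=\operatorname{sign}(W_+-W_-)$, and
$$EW_-=2^{-T}Nr,\qquad EW_+=2^{-T}Nr_0,\qquad r_0=\tfrac14+\Delta,$$
where $\Delta=2^{T-1}(S/N)\,E|n_{x,1}-n_{x,-1}|$. Bounding each maximum by a sum gives $r_0\le1/2$.

The difference $n_{x,1}-n_{x,-1}$ has mean zero, variance $\lambda=2^{-T-1}N/S\ge2^{-T-1}$, and fourth moment at most $\lambda+3\lambda^2$. By Hölder's inequality, its mean absolute value is at least $\lambda^{3/2}/(\lambda+3\lambda^2)^{1/2}$. Thus $\Delta\ge c\sqrt{S/N}$.

Replacing one patient changes $W_+-W_-$ by at most 2. Its variance is therefore at most $2N$, by the Efron–Stein inequality. Put $\rho=2^{T+2}/\sqrt N$, and take $N_0$ large enough that $\rho\le1/8$. By Chebyshev's inequality, $\Pr(\hat d_1=-1)$ is at least $7/8$ at $r_0+\rho$ and at most $1/8$ at $r_0-\rho$. So
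$$v_N(P_{r_0+\rho})-v_N(P_{r_0-\rho})\ge3\Delta/4.$$

Divide $[r_0-\rho,r_0+\rho]\subset[1/8,5/8]$ into $k=\lceil10\rho\sqrt n\rceil$ equal intervals. For one of them, the values of $v_N$ at the endpoints $r,r'$ differ by at least $3\Delta/(4k)$. The Kullback–Leibler divergence between the two pilots is at most $10n(r-r')^2\le0.4$. Le Cam's two-point inequality gives error at least
$$c\Delta/k\ge c\sqrt{S/\max(n,N)}.$$
Taking $S=N$ gives the first lower bound. ∎

### Proof of Proposition 3.2

Fix versions of the transition kernels of $P$. Define $Q_T^d(h,a)=E(Y\mid H_T=h,A_T=a)$ and, recursively,
$$U_j^d(h)=Q_j^d\{h,d_j(h)\},\qquad Q_j^d(h,a)=E\{U_{j+1}^d(H_{j+1})\mid H_j=h,A_j=a\}.$$
These functions take values in $[0,1]$, and $V(d)=EU_1^d(H_1)$. When $p(h)>0$, we also have $Q_j^d(h,a)=E(G_j^d\mid H_j=h,A_j=a)$.

**Lemma A.1.** *Fix the rules after stage $j$. Suppose $d_j(h)$ is computed by (2.1) from $M$ independent draws from $P_h$, where $M$ is binomial with mean $z>0$ and independent of the draws. Then*
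$$E\{\max_aQ_j^d(h,a)-U_j^d(h)\}\le2^{T+1}/\sqrt z.$$

*Proof.* Put $\Gamma=Q_j^d(h,1)-Q_j^d(h,-1)$. The summands in (2.1) have mean $\Gamma/2$ and magnitude at most $2^{T-1}$. A wrong decision loses $|\Gamma|$ and requires their average to deviate from its mean by at least $|\Gamma|/2$. Given $M$, the expected loss is therefore at most $\min(1,2^T/\sqrt M)\le2^{T+1}/\sqrt{M+1}$. Now use Jensen's inequality and $E(M+1)^{-1}\le1/z$. ∎

Under any regime, the law of $H_j$ has density at most $2^{j-1}$ with respect to its law under $P$. Telescoping over stages gives
$$V^*-V(\hat d)\le\sum_j2^{j-1}\sum_hp(h)\{\max_aQ_j^{\hat d}(h,a)-U_j^{\hat d}(h)\}.$$
In split BOWL, $\mathcal D_j$ is independent of the later rules, so Lemma A.1 applies with $z=bp(h)$. The result follows from $\sum_h\sqrt{p(h)}\le\sqrt S$. ∎

### Proof of Theorem 3.3

If no $R$ satisfies (2.3), then $N/(n\log n)\ge c$ and the claim is trivial. Otherwise $R,m,L\le\log n$. For $n\ge n_0$ we then have $b\ge R^{6/5}$ and $n'\ge1$.

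The fold sizes sum to more than $n$ with probability at most $2/n$. We may therefore analyze the method with an unlimited supply of records, so that the folds are independent Poisson samples.

**Step 1: the abridged trial has nearly the same value.** For each stage $k\ge1$, take an independent infinite sequence of records. Give the first $b$ to split BOWL. Give the first $b_k\sim\mathrm{Poisson}(b)$ to the abridged trial, assigning them uniformly to its $R$ groups. Put
$$e_j=\sup_hE|U_j^{\hat d}(h)-U_j^{\tilde d}(h)|,\qquad e_{T+1}=0.$$

Suppose first that $bp(h)\le R^{2/5}$. In each sequence $k\ge j$, consider the records with $H_j=h$. The probability that one of them is given to just one learner is at most
$$p(h)E|b_k-b|\le p(h)\sqrt b\le R^{-1/5}.$$
The probability that two of them fall in the same group is at most $\{bp(h)\}^2/R\le R^{-1/5}$. If neither event occurs for any $k\ge j$, the two learners use identical data at $h$ and at all its extensions. They then agree there, by backward induction. The expected difference at $h$ is thus at most $2TR^{-1/5}$.

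Suppose next that $bp(h)>R^{2/5}$. The two learners use binomial numbers of records at $h$, with means $bp(h)$ and $R(1-e^{-bp(h)/R})$. Both means are at least $R^{2/5}/2$. By Lemma A.1, each learner's $U_j(h)$ is within $CR^{-1/5}$ in mean of its own $\max_aQ_j(h,a)$. The two maxima differ in mean by at most
$$\sum_aE|Q_j^{\hat d}(h,a)-Q_j^{\tilde d}(h,a)|\le2e_{j+1}.$$

Hence $e_j\le2e_{j+1}+CR^{-1/5}$, and $E|V(\hat d)-V(\tilde d)|\le CR^{-1/5}$. The stage 0 entries are independent of $\tilde d$, so
$$E|\tilde V-V(\tilde d)|\le2^TR^{-1/2}+e^{-b/R}.$$
Writing $\tilde F$ for the distribution function of $\tilde V$ in the abridged trial, we obtain
$$\int_0^1|\tilde F-F_N|\le E|\tilde V-V(\hat d)|\le CR^{-1/5}. \tag{A.1}$$

**Step 2: the coefficients.** This calculation follows Orlitsky et al. (2016). We have $\psi(k)=0$ for $k>L$, and $|\psi(k)|\le E\tau^B\le2^L$.

Let $M\sim\mathrm{Poisson}(z)$ and $y=(\tau-1)z$. The derivative of $e^u\sum_{k\le B}(-u)^k/k!$ is $e^u(-u)^B/B!$. It follows that
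$$E\psi(M)-e^{-\tau z}=e^{-z}\int_0^ye^{u-y}\,E\frac{(-u)^B}{B!}\,du.$$
The expectation in the integrand equals $(1-1/\tau)^L\ell_L\{u/(\tau-1)\}$, where $\ell_L(x)=\sum_k\binom Lk(-x)^k/k!$ is the Laguerre polynomial. The classical bound $|\ell_L(x)|\le e^{x/2}$ for $x\ge0$ (Szegő, 1975, §7.21) gives
$$\sup_{z\ge0}|E\psi(M)-e^{-\tau z}|\le e^{-L/\tau}\le1/(mR). \tag{A.2}$$
Each factor of $\omega$ has magnitude at most $2^{L+2}$. By (2.3),
$$|\omega|\le2^{(L+2)m}\le n^{1/16}. \tag{A.3}$$

**Step 3: bias.** In one run, the histories requested at stage $j$ are independent of the stage $j$ folds. Distinct requests use different folds or disjoint parts of one Poisson fold. Given the earlier part of the run, a request at $h$ therefore sees $M\sim\mathrm{Poisson}\{n'p(h)\}$ independent records from $P_h$.

After weighting by its factor, the answer has the signed law
$$E\psi(M)\,\delta_\varnothing+\{1-E\psi(M)\}\,P_h.$$
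Since $\tau n'=b/R$, inequality (A.2) shows that this differs from (2.2) by at most $2/(mR)$ in total variation norm. Replace the at most $m$ successive kernels one at a time. For $\xi_y=\omega I(\tilde V\le y)$, this gives
$$|E\xi_y-\tilde F(y)|\le\{1+2/(mR)\}^m-1\le7/R. \tag{A.4}$$

**Step 4: variance.** We first show that a run seldom requests a given rare history. For any measurable set $\mathcal B$ of records, the expected number of records read through stage $j$ that lie in $\mathcal B$ is at most
$$R(R+1)^jP(\mathcal B).$$
This holds at stage 0. At stage $j$, the unweighted conditional probability that a request at $h$ returns a record in $\mathcal B$ is at most $P(\mathcal B\mid H_j=h)$. Each earlier record prompts at most $R$ requests. Integrating $P(\mathcal B\mid H_j)$ against the bound for stage $j-1$ completes the induction. In particular, a given history $h$ is requested with probability at most $mp(h)$.

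Now compare two runs on one pilot with two runs on independent pilots. Call $h$ *rare* if $p(h)<1/\sqrt{n'}$. Each run requests at most $m$ histories. So the independent runs request a common rare history with probability at most $m^2/\sqrt{n'}$.

Couple the two experiments stage by stage. While they agree, they make the same requests, and the answers for distinct entries are conditionally independent. An entry requested by only one run has the same conditional law, including its weight factor, in both experiments.

Consider an entry requested by both runs at a history that is not rare. Its count satisfies $E(M+1)^{-1}\le1/\sqrt{n'}$, so $\Pr(M\le L)\le(L+1)/\sqrt{n'}$. When $M>L$, a record is returned with factor 1. On a shared pilot, the two runs choose the same patient with probability at most $2/\sqrt{n'}$. Outside these events, both experiments return two independent draws from $P_h$ with factors 1. The coupling thus fails at this entry with probability at most $(3L+5)/\sqrt{n'}$.

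Altogether, the experiments can be coupled to agree except with probability $\{m^2+m(3L+5)\}/\sqrt{n'}$. By (A.3), the average $\bar\xi_y$ of the $n$ runs satisfies
$$\operatorname{Var}\bar\xi_y\le n^{1/8}\left\{\frac1n+\frac{2m^2+2m(3L+5)}{\sqrt{n'}}\right\}\le Cn^{-1/3}.$$
By Markov's inequality, $\int_0^1|\bar\xi_y-E\xi_y|\,dy\le n^{-1/12}$ with probability at least $1-Cn^{-1/12}$.

**Step 5: conclusion.** Clipping can only reduce the error. By (A.1), (A.4) and Step 4, the integrated error is at most $CR^{-1/5}+n^{-1/12}$ with the stated probability. Since $R+1$ violates (2.3),
$$(R+2)^{T+2}\ge c(\log n)/\tau\ge cn(\log n)/N.$$
This proves the bound. The error never exceeds one, so the bound in expectation follows. ∎

### Proof of Theorem 3.4

We use priors with matching moments. Wu and Yang (2019) use such priors for support size, and Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) use them for absolute values. Part (b) nests one construction inside the other.

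**Lemma A.2.** *For each integer $D\ge2$, there are probability measures $\nu_0,\nu_1$ on $\{0\}\cup[1,17D^2]$ with equal moments through order $D$ such that*
$$\nu_0\{0\}=0,\qquad\nu_1\{0\}\ge\tfrac34,\qquad\int\sqrt x\,d(\nu_0-\nu_1)\ge\tfrac14.$$

*Proof.* For $0\le i\le D$, put $x_i=1+16D^2\sin^2\{i\pi/(2D)\}\ge1+16i^2$. Put $w_i=(-1)^i\gamma_i/x_i$, where $\gamma_0=\gamma_D=1/2$ and $\gamma_i=1$ otherwise.

A polynomial in $x_i$ of degree less than $D$ is a combination of $\cos(ki\pi/D)$ with $k<D$. Discrete orthogonality of cosines therefore gives $\sum_iw_ix_i^k=0$ for $1\le k\le D$.

We have $\sigma=\sum_{i\text{ even}}w_i\in[1/2,1]$ and $\sum_{i\text{ odd}}|w_i|\le1/8$. Let $\nu_0$ put mass $w_i/\sigma$ at $x_i$ for even $i$. Let $\nu_1$ put mass $|w_i|/\sigma$ at $x_i$ for odd $i$, and its remaining mass at zero. The moment and atom conditions follow. Finally, the terms with $i\ge1$ below alternate in sign and decrease in magnitude, so
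$$\sum_i(-1)^i\gamma_ix_i^{-1/2}\ge\tfrac12-17^{-1/2}\ge\tfrac14.\qquad∎$$

**Lemma A.3.** *Draw $P$ from one of two priors, together with a sample of random size that is i.i.d. from $P$ given $P$ and its size. Suppose that:*

- *under each prior, the size is at least $n$ with probability at least $0.9$;*
- *the two marginal laws of the sample are within $0.1$ in total variation distance;*
- *for some $v$, the events $v_N(P)\ge v+2\Delta$ and $v_N(P)\le v$ have probability at least $0.9$ under the first and second prior, respectively.*

*Then $\mathcal E(n,N)\ge\Delta/4$.*

*Proof.* Apply a forecast to the first $n$ records, and choose the first prior when it exceeds $v+\Delta$. The two error probabilities sum to at least $0.9$. Each is at most $0.2+\sup_PE|\hat v-v_N(P)|/\Delta$. ∎

**Random strata.** Fix $J>0$, a scale $a>0$, and $D\le1/(204a)$. For a probability measure $\nu$ on $\{0\}\cup[1,17D^2]$, construct a random measure $\mu$ on labels as follows.

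Take a Poisson process of points $x\in[1,17D^2]$ with intensity $J\nu(dx)/(ax)$. For each point, place an atom of mass $ax$ at an independent uniform label. Then add $J\nu\{0\}$ times Lebesgue measure on $[0,1]$. Every atom has mass at most $17aD^2\le D/12$. The total mass $|\mu|$ has mean $J$ and variance at most $JD$.

Draw labels from a Poisson process with intensity $\mu$. Their *profile* lists how many labels occur exactly $i$ times, for $i\ge1$. By Poisson marking, these numbers are marginally independent Poisson variables with means
$$\alpha_i(\nu)=J\int e^{-ax}\frac{(ax)^{i-1}}{i!}\,\nu(dx).$$
Given the profile, the distinct labels are independent and uniform. Expanding the exponential and using the matched moments gives
$$\eta:=\sum_i|\alpha_i(\nu_0)-\alpha_i(\nu_1)|\le J\sum_{k>D}\frac{(D/6)^k}{k!}\le J2^{-D}. \tag{A.5}$$

In both parts below, the total mass has mean $4n$ and variance $O(n\log n)$. We normalize it to obtain $P$, defining $P$ arbitrarily on the negligible event that the mass is zero. The Poisson sample has at least $n$ records with probability tending to one.

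**Part (a).** Take $J=4n$, $D=\lceil3\log n\rceil$ and $a=\beta n/N$, where $\beta=2^{T+1}(120\kappa)^2$. The condition $D\le1/(204a)$ holds when $N\ge C_\kappa n\log n$.

Generate the law of $X_1$ from $\nu_0$ or $\nu_1$, and take the later labels constant. Attach an independent fair sign $\zeta$ to each atom, and set $Y=I(A_1=\zeta)$ there. On the continuous component, let $Y$ be an independent fair coin.

For a label seen once, $(A_1,Y)$ is uniform on its four values in either case. The sample therefore has the same law given its profile under both priors. By (A.5), the total variation distance between the samples is at most $4n2^{-D}$, which tends to zero.

Under $\nu_0$ we have $V^*=1$, and the expected number of atoms is at most $J/a=4N/\beta$. Each atom gives $2^{T-1}$ values of $H_T$. The learner's mean regret is thus at most $\kappa\sqrt{2^{T+1}/\beta}=1/120$. For large $n$, Markov's inequality gives $v_N(P)\ge5/6$ with probability at least $0.9$.

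Under $\nu_1$,
$$v_N(P)\le V^*=1-\frac{J\nu_1\{0\}}{2|\mu|}\le\frac23$$
with probability tending to one. Lemma A.3 applies with $\Delta=1/12$.

**Part (b).** By part (a) and Proposition 3.2, we may assume $N\le Cn\log n$. Put
$$a=\frac{2^{T+2}n}{b},\qquad D=\Big\lfloor\frac1{204a}\Big\rfloor\asymp\frac Nn,\qquad K=\Big\lceil\frac{4n}{(\log n)^4}\Big\rceil,\qquad J=\frac{4n}K.$$
If the constant in $N\ge Cn\log\log n$ is large enough, then $D\ge2$ and $2\eta\le2^{-D/2}$.

Write $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$ and $q(\theta)=\int(1-e^{-x})\,\nu_\theta(dx)$. The function $q$ is affine, and
$$q(0)-q(1)\ge1-e^{-1}-\tfrac14>\tfrac13.$$
Put $u=q(1/2)$.

*The populations.* There are $K$ baseline strata, with independent parameters $\theta_k\in[0,1]$. In stratum $k$, generate a measure $\mu_k$ from $\nu_{\theta_k}$. Let $(X_1,X_2)$ have law proportional to $\mu=\sum_k\delta_{k/K}\otimes\mu_k$, independently of treatment. Use the padded outcome with
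$$Y'=I(A_2=-1)\ \text{ if }A_1=1,\qquad Y'=u\ \text{ if }A_1=-1.$$

To define the two priors for $\theta_k$, apply Lemma A.2 again with $D'=\max\{2,\lceil6(\log n)/D\rceil\}$. Draw $x$ from one of the two resulting measures and set
$$\theta=\frac12\pm\frac{\sqrt x}{2\sqrt{17}\,D'}$$
with a fair sign. The two laws of $\theta$ have equal moments through order $D'$. Their means of $\max\{q(\theta),u\}$ differ by at least
$$\frac1{200D'}\ge\frac{cN}{n\log n}. \tag{A.6}$$

*The pilots are indistinguishable.* Given the $K$ profiles, the sample has the same law under both priors. Let $\Pi_\theta$ be the law of one profile given $\theta$. It is a product of Poisson laws, so in the convolution algebra of finite signed measures on profiles,
$$\Pi_\theta=\Pi_0*\exp(\theta\Lambda),\qquad\Lambda=\sum_i\{\alpha_i(\nu_1)-\alpha_i(\nu_0)\}(\delta_{\mathbf e_i}-\delta_{\mathbf 0}).$$
Here $\mathbf e_i$ is the $i$th unit vector, and $\Lambda$ has total variation norm at most $2\eta$. Powers of $\theta$ through $D'$ cancel between the priors. The two mixtures thus differ in norm by at most
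$$\sum_{l>D'}\frac{(2\eta)^l}{l!}\le2^{-DD'/2}\le n^{-2}.$$
Over the $K$ independent strata, the distance is at most $K/n^2$, which tends to zero.

*The trial values are separated.* After $A_1=1$, split BOWL chooses $A_2=-1$ at a label exactly when $\mathcal D_2$ contains a patient with that history and $Y=1$. Call such a label *found*, and let $\Phi_k$ be the $\mu_k$-mass of the found labels. In baseline stratum $k$, the two initial treatments have values $\Phi_k/|\mu_k|$ and $u$.

Given $\mu$, an atom of mass $ax$ is found with probability
$$1-\Big(1-\frac{4nx}{b|\mu|}\Big)^b.$$
Uniformly in $x$, this differs from $1-e^{-x}$ by at most $1/b+2\,\big||\mu|/(4n)-1\big|$. The indicators of being found are pairwise negatively correlated, so $\operatorname{Var}(\Phi_k\mid\mu)\le D|\mu_k|$. Given $\theta_k$, the sum of $ax(1-e^{-x})$ over the atoms of $\mu_k$ has mean $Jq(\theta_k)$ and variance at most $JD$. Combining these facts with the Cauchy–Schwarz inequality gives
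$$E|\Phi_k-Jq(\theta_k)|+E\big||\mu_k|-J\big|\le C\sqrt{JD}.$$

By Lemma A.1, $V(\hat d)$ is within $C\sqrt{K/b}\le C/\sqrt J$ in mean of
$$|\mu|^{-1}\sum_k\max\{\Phi_k,\,u|\mu_k|\}.$$
Replacing $|\mu|$ by $4n$ changes this quantity by at most $\big||\mu|/(4n)-1\big|$. Conditional Jensen's inequality now yields
$$E\Big|v_N(P)-\frac1K\sum_k\max\{q(\theta_k),u\}\Big|\le C\sqrt{D/J}\le C(\log n)^{-3/2}.$$
The average over $k$ has standard deviation at most $K^{-1/2}$. Both errors are of smaller order than the gap (A.6). Lemma A.3, with $\Delta$ equal to a quarter of that gap, completes the proof. ∎

### Proof of Corollary 3.5

In (i), the claim for BOWL follows from Theorem 3.1. For split BOWL, the upper bound follows from Theorem 3.3 with $n=\lceil C_\varepsilon N/\log N\rceil$. The lower bound follows from Proposition 3.2, Theorem 3.4(a) and the monotonicity of $\mathcal E$ in $n$.

Part (ii) combines Theorems 3.3 and 3.4(b).

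For (iii), choose $c_\varepsilon$ so that the bound in Theorem 3.3 is at most $\varepsilon$ for every candidate. All the forecasts are then within $\varepsilon$, except with probability $O(n^{-1/12}\log n)$. Both assertions hold on this event.

For (iv), take $N=\lceil CS/\varepsilon^2\rceil$, so that $0\le V^*-v_N(P)\le\varepsilon/2$ by Proposition 3.2. Then apply (i) with accuracy $\varepsilon/2$. ∎

## References

Athey, S. and Imbens, G. (2016). Recursive partitioning for heterogeneous causal effects. *PNAS* 113.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Efron, B. and Thisted, R. (1976). Estimating the number of unseen species: How many words did Shakespeare know? *Biometrika* 63.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.

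Hao, Y. and Orlitsky, A. (2020). Data amplification: Instance-optimal property estimation. *ICML*.

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* 64.

Kearns, M., Mansour, Y. and Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Kong, W., Valiant, G. and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.

Laber, E. B. et al. (2016). Using pilot data to size a two-arm randomized trial to find a nearly optimal personalized treatment strategy. *Statist. Med.* 35.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

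Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Murphy, S. A. (2005). An experimental design for the development of adaptive treatment strategies. *Statist. Med.* 24.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS* 113.

Petrakos, N. Z. et al. (2026). Simulation-based power analysis for sequential multiple assignment randomized trials. arXiv:2607.21751.

Rose, E. J. et al. (2019). Sample size calculations for SMARTs. arXiv:1906.06646.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Valiant, G. and Valiant, P. (2011). The power of linear estimators. *FOCS*.

van Hasselt, H. (2010). Double Q-learning. *NeurIPS*.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

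Zhao, Y.-Q., Zeng, D., Laber, E. B. and Kosorok, M. R. (2015). New statistical learning methods for estimating optimal dynamic treatment regimes. *J. Amer. Statist. Assoc.* 110, 583–598.
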